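# Unsupervised Learning of the MMSE Channel Estimator from One Pilot Matrix: A $\sqrt{Nk}$ Pilot Law under Uniform Path Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pilots a receiver needs in order to learn the exact minimum mean-squared error (MMSE) channel estimator from one fixed pilot matrix and no labels. The channel has $N$ bounded coefficients, at most $k$ of them nonzero, with independent uniform phases. The joint law of their moduli is arbitrary and unknown, and the noise is Gaussian with known variance. For fixed dimensions and $n$ observations, the threshold is of order $\sqrt{Nk}$. With $M\ge4\sqrt{Nk}$ pilots, almost every partial unitary matrix allows an excess error of $n^{-1+o(1)}$. With $M\le\sqrt{Nk}/5$, no matrix without zero columns allows faster decay than a power of $1/\log n$. This holds even under the restricted isometry property, and even when the benchmark is a contractive deep equilibrium model. Without sparsity, the threshold is exactly $\lfloor N/2\rfloor+1$. For even $N$, we extend Stein's identity to the null space of an array that keeps every second antenna and one more. The resulting loss finds, to within $\varepsilon$ per coefficient, the best member of any finite class $\mathcal G$ of bounded estimators from $\tilde O(N\log|\mathcal G|/\varepsilon^2)$ observations at a fixed noise level.

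## I. Introduction

Large arrays are observed through few radio-frequency chains, so large-scale channel estimation (LCE) works with fewer pilots than unknowns. Learned estimators suit this task, but true channels are seldom available for training. Tian and Lian [1] asked whether a receiver with one fixed pilot matrix, trained on its own noisy observations, can do as well as one trained with labels. The obstacle is the null space of that matrix, in which Stein-type losses measure no error.

We answer this question for the strongest benchmark, the exact MMSE estimator. We use one physical property that [1] does not use: the path phases are uniformly distributed. The required number of pilots turns out to lie between the compressed sensing scale $k\log N$ and the dimension $N$.

### A. Related Work

*1) Supervised LCE:* With labels, the mean-squared error (MSE) can be minimized directly, and structured networks approximate the MMSE estimator well [2]. Deep equilibrium (DEQ) models [3] define the estimate as the fixed point of a learned iteration.

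*2) Unsupervised LCE:* Stein's identity [4] and the generalized Stein unbiased risk estimate (GSURE) [5] give the error in the row space of the pilot matrix. The analysis in [1] combines GSURE with a contractive DEQ and bounds the gap to supervised training through a restricted isometry property (RIP) constant $\delta$. That bound does not decrease with the amount of data. Moreover, its sparsity parameter is at least of order $N\delta$, so its condition on the number of rows exceeds $N$ for large arrays.

Equivariant imaging [6] uses symmetries of the signal law to learn in the null space; see the survey [7]. The sensing theorems of [8] identify low-dimensional signal sets under cyclic groups. They also show that finitely many incomplete operators cannot identify a general law, and they leave sample complexity aside. Under a rank condition, equivariant splitting [9] recovers the MMSE estimator for a subset of the measurements. To our knowledge, no earlier work gives the number of measurements needed to learn the MMSE estimator for the whole measurement vector at a polynomial rate.

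*3) Moment methods:* Nested arrays identify a power spectrum from $O(\sqrt N)$ antennas and have higher-order versions [10], [11]. We borrow their geometry, but an MMSE estimator depends on joint moments of every order. Our algebraic obstruction is related to the hypersurface condition in the Cramér–Wold problem [12], and our rank argument to the Jacobian criterion in orbit recovery [13]. Hermite estimators and moment-matching lower bounds are standard [14], [15]. The shifted frequency lattice in Section III-B is a device of Hähner [16].

### B. Our Contributions

All results assume bounded gains, independent uniform phases and a known Gaussian noise level.

- **A pilot law.** For fixed dimensions, the least number of pilots allowing a polynomial learning rate, among matrices without zero columns, is between $\sqrt{Nk}/5$ and $4\sqrt{Nk}$. Almost every matrix above the upper value allows the nearly parametric rate.
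- **An exact threshold without sparsity.** For almost every matrix with $M>N/2$, the MMSE estimator is learnable. For every matrix with $M\le N/2$ and no zero column, it is not even identifiable.
- **A null-space Stein identity.** For an explicit family of arrays starting at $N/2+1$ antennas, we synthesize training labels from observations. This gives an oracle inequality with leading constant one and polynomial sample complexity, for any finite class of bounded estimators.

Section II states the model, Section III constructs the losses, and Section IV gives the guarantees. Section V contains examples and Section VI concludes. The main proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $a_j$ is the $j$-th column of $A$. We write $s(h)=(|h_j|^2)_{j\le N}$. For a multi-index $\alpha$, $|\alpha|=\sum_j\alpha_j$ and $s^\alpha=\prod_js_j^{\alpha_j}$. We call $\alpha$, and the monomial $s^\alpha$, *admissible* if $\alpha$ has at most $k$ nonzero entries. The constants $c,C>0$ may change from line to line and never depend on $n$.

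## II. System Model

### A. Standard Model for LCE

The receiver observes
$$y=Ah+z,\qquad A\in\mathbb C^{M\times N},\quad AA^H=I_M,\quad z\sim\mathcal{CN}(0,\sigma^2I_M),\tag{1}$$
where $z$ is independent of $h$, and $A$ and $\sigma>0$ are known. "Almost every $A$" refers to Haar measure on such matrices.

### B. Sparse Channel Modeling

**Assumption 1 (Bounded Sparse Gains).** Almost surely, $\|h\|_0\le k$ and $\|h\|_\infty\le1$. The value $k=N$ is allowed.

**Assumption 2 (Uniform Phases).** The law of $h$ is invariant under $h\mapsto(e^{i\theta_j}h_j)_j$ for every $\theta\in\mathbb R^N$.

Assumption 2 is uncorrelated scattering in the virtual channel representation [17]. The support and the moduli may be arbitrarily dependent. Let $\mathcal P_k$ be the set of laws satisfying both assumptions.

### C. Problem Formulation

An estimator is a measurable map $g:\mathbb C^M\to\mathbb C^N$ with $\|g(y)\|_\infty\le1$. Clipping to this range never increases the error. An example is the clipped equilibrium of the DEQ of [1],
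$$h^\star=R\big(h^\star+A^H(y-Ah^\star)\big),\qquad R\text{ a contraction},\quad R(0)=0.\tag{2}$$

For $\mu\in\mathcal P_k$, let $\mathrm{MSE}_\mu(g)=\mathbb E\|g(y)-h\|^2$ and $m_\mu(y)=\mathbb E[h\mid y]$. The regret of $g$ is
$$\mathrm{Reg}_\mu(g)=\mathrm{MSE}_\mu(g)-\mathrm{MSE}_\mu(m_\mu)=\mathbb E\|g(y)-m_\mu(y)\|^2.$$
A learner, possibly randomized, maps $n$ independent copies of $y$ to an estimator $\hat g$. We study
$$\mathcal R_n(A,k)=\inf_{\hat g}\ \sup_{\mu\in\mathcal P_k}\mathbb E\,\mathrm{Reg}_\mu(\hat g).$$

## III. Unsupervised Losses for the Full MSE

### A. Moment Loss

Let $\varphi$ be the density of $z$. Put $p_\mu(y)=\mathbb E\varphi(y-Ah)$ and $u_\mu(y)=\mathbb E[h\,\varphi(y-Ah)]$. Then $m_\mu=u_\mu/p_\mu$, and
$$\mathrm{MSE}_\mu(g)-\mathbb E\|h\|^2=\int\big(\|g\|^2p_\mu-2\operatorname{Re}g^Hu_\mu\big)\,dy.\tag{3}$$
GSURE gives access to $Au_\mu$ only. However, Appendix A shows that
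$$p_\mu=\varphi\sum_\alpha\mu_\alpha P_\alpha,\qquad u_\mu=\varphi\sum_\alpha\mu_\alpha U_\alpha,\qquad \mu_\alpha=\mathbb E\,s(h)^\alpha,\tag{4}$$
where $P_\alpha,U_\alpha$ are known polynomials in $(y,\bar y)$ and $\alpha$ runs over admissible indices. It therefore suffices to estimate the moments $\mu_\alpha$.

A *form of degree $d$* is a finite sum
$$f(x,\bar x)=\sum_ic_i\prod_{r=1}^d(v_{ir}^Hx)\,\overline{(w_{ir}^Hx)},\qquad x\in\mathbb C^M,$$
with unit vectors $v_{ir},w_{ir}$. Let $\|f\|_*$ be the infimum of $\sum_i|c_i|$ over such representations. The *phase average* of $f$ is the polynomial in $s(h)$ obtained by setting $x=Ah$ and keeping only the monomials $h^\alpha\bar h^\alpha$.

**Definition 1 (Certificate).** A certificate for an admissible $\alpha$ is a form $f_\alpha$ of degree $|\alpha|$ whose phase average is $s^\alpha$ plus inadmissible monomials. The matrix $A$ is *$(k,\Gamma)$-resolving* if every admissible $\alpha$ has a certificate with $\|f_\alpha\|_*\le\Gamma^{|\alpha|}$.

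To remove the noise from a polynomial $f$, let $z'$ be an independent copy of $z$ and put
$$f^\natural(y)=\mathbb E_{z'}f(y+z',\bar y-\bar z').$$
Since $\mathbb E\exp\big(v^T(z+z')+w^T(\bar z-\bar z')\big)=1$ for all $v,w$, we have
$$\mathbb Ef^\natural(x+z)=f(x,\bar x).\tag{5}$$
Hence the sample mean $\hat\mu_\alpha$ of $\operatorname{Re}f_\alpha^\natural(y)$ is unbiased for $\mu_\alpha$.

Truncate (4) at $|\alpha|\le D$ and substitute $\hat\mu_\alpha$ to obtain $\hat p$ and $\hat u$. The *moment loss* $\hat{\mathcal L}(g)$ is the right side of (3) with $\hat p,\hat u$ in place of $p_\mu,u_\mu$. We also define $\hat m$ as the projection of $\hat u/\hat p$ onto $\{v:\|v\|_\infty\le1,\ \|v\|\le\sqrt k\}$ where $\hat p>0$, and as zero elsewhere.

### B. Null-Space Stein Identity

The second loss avoids high-dimensional moments.

**Definition 2 (Paired Matrix).** Let $N=2K$. We call $A$ *$\lambda$-paired* if, after a unitary change of coordinates in $\mathbb C^M$,
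$$A=\frac1{\sqrt2}\begin{bmatrix}I_K&I_K\\B&-B\end{bmatrix},$$
where the columns $B_b$ of $B$ have norms $\lambda_b\ge\lambda>0$.

Keeping all even rows and any $r\ge1$ odd rows of the unitary discrete Fourier transform (DFT) gives a paired matrix with $\lambda^2=2r/N$.

Fix $b\le K$, and write $h_{[b]}=(h_b,h_{b+K})$ and $g_{[b]}=(g_b,g_{b+K})$. Let $E_b\in\mathbb C^{M\times2}$ have the orthonormal columns $e_b$ and $(0,B_b/\lambda_b)$. Put
$$t=E_b^Hy\in\mathbb C^2\cong\mathbb R^4,\qquad y^\perp=y-E_bt.$$
Columns $b$ and $b+K$ of $A$ are $E_b(1,\pm\lambda_b)^T/\sqrt2$, so $y^\perp$ does not involve $h_{[b]}$.

For $\omega\in\mathbb C^2$, write $\omega\cdot t=\operatorname{Re}\omega^Ht$ and $\xi_\pm=(\omega_1\pm\lambda_b\omega_2)/\sqrt2$. If $\operatorname{Im}(\bar\omega_1\omega_2)\ne0$, then $\xi_+,\xi_-$ form a real basis of $\mathbb C$. Define the real-linear map $T_\omega:\mathbb C\to\mathbb C^2$ by
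$$T_\omega(r_+\xi_++r_-\xi_-)=\sqrt2\,(r_+\xi_+,\ r_-\xi_-),\qquad r_\pm\in\mathbb R.$$

**Lemma 1 (Null-Space Stein Identity).** *Let $\mu\in\mathcal P_N$ and $\operatorname{Im}(\bar\omega_1\omega_2)\ne0$. For every bounded $C^1$ function $\psi:\mathbb R\to\mathbb R$ with bounded derivative,*
$$\mathbb E\big[\psi(\omega\cdot t)\,h_{[b]}\mid y^\perp\big]=T_\omega\,\mathbb E\Big[\psi(\omega\cdot t)\,y_b-\tfrac{\sigma^2}2\psi'(\omega\cdot t)\,\omega_1\ \Big|\ y^\perp\Big].$$

*Proof.* The pair $h_{[b]}$ enters $\omega\cdot t$ only through $\operatorname{Re}(\bar\xi_+h_b+\bar\xi_-h_{b+K})$. Reflecting $h_b$ in the line $\mathbb R\xi_+$ preserves the law of $(h,z)$, and leaves $y^\perp$ and $\omega\cdot t$ unchanged. Hence $\mathbb E[\psi h_b\mid y^\perp]=r_+\xi_+$ with $r_+$ real. Likewise $\mathbb E[\psi h_{b+K}\mid y^\perp]=r_-\xi_-$.

Gaussian integration by parts in $z_b$ shows that the expectation on the right equals
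$$\mathbb E[\psi\,(h_b+h_{b+K})\mid y^\perp]/\sqrt2=(r_+\xi_++r_-\xi_-)/\sqrt2.$$
Applying $T_\omega$ gives the claim. ∎

We apply the lemma on a lattice that avoids the singular frequencies. Put
$$\tau=\sigma+\sigma^{-1},\qquad L=\log(3n\tau),\qquad V=\sqrt{2(1+\sigma^2)L},\qquad W=8\sqrt L/\sigma.$$
In the coordinates $(\operatorname{Re}\omega_1,\operatorname{Im}\omega_1,\operatorname{Re}\omega_2,\operatorname{Im}\omega_2)$, let
$$\Lambda=\tfrac\pi V\big(\mathbb Z^4+(\tfrac12,0,0,\tfrac12)\big),\qquad\Lambda_W=\{\omega\in\Lambda:\|\omega\|\le W\}.$$
On $\Lambda$, the number $\operatorname{Im}(\bar\omega_1\omega_2)$ is an odd multiple of $(\pi/2V)^2$.

For each observation and each $b$, draw an independent $t'$ uniformly from $[-V,V]^4$. Form the synthetic input and label
$$\tilde y_b=y^\perp+E_bt',\qquad\tilde h_b=\sum_{\omega\in\Lambda_W}T_\omega\Big[y_b\cos\big(\omega\cdot(t-t')\big)+\tfrac{\sigma^2}2\omega_1\sin\big(\omega\cdot(t-t')\big)\Big].$$
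The *synthetic-label loss* is the sample mean of
$$\ell(g)=\|g(y)\|^2-2\sum_{b=1}^K\operatorname{Re}\,g_{[b]}(\tilde y_b)^H\tilde h_b.\tag{6}$$
It uses $K+1$ evaluations of $g$ per observation and no derivative of $g$.

## IV. Performance Guarantees

### A. Main Result

**Theorem 1 (Pilot Law).** *Fix $1\le k\le N$, $M\le N$ and $\sigma>0$.*

*(a) Suppose that $M\ge2\sqrt{Nk}+k+1$ or $M>N/2$. For almost every $A$, uniformly over $\mu\in\mathcal P_k$ and with a suitable $D=D(n)$,*
$$\mathbb E\,\mathrm{Reg}_\mu(\hat m)\le n^{-1+o(1)},\qquad\mathbb E\sup_g\big|\hat{\mathcal L}(g)-\mathrm{MSE}_\mu(g)+\mathbb E\|h\|^2\big|\le n^{-1/2+o(1)}.$$
*The supremum is over all estimators.*

*(b) Suppose that $M\le\sqrt{Nk}/5$. For every $A$ without zero columns and all large $n$,*
$$\mathcal R_n(A,k)\ge c\left(\frac{\log\log n}{\log n}\right)^{4k}.$$

*(c) Suppose that $M\le k/2$. For every $A$ without zero columns and all $n$, $\mathcal R_n(A,k)\ge c$.*

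*The constants and the $o(1)$ terms depend on $A$, $k$ and $\sigma$. The bounds in (b) and (c) remain valid when $\mathcal P_k$ is restricted to laws whose MMSE estimator is a DEQ of the form (2).*

Let $M^*(N,k)$ be the least $M$ for which some matrix without zero columns has $\mathcal R_n=O(n^{-c})$ for some $c>0$. Theorem 1 gives
$$\tfrac15\sqrt{Nk}<M^*(N,k)\le4\sqrt{Nk},\qquad M^*(N,N)=\lfloor N/2\rfloor+1.$$
Zero columns must be excluded, since $A=[I_M\ \,0]$ reduces the problem to denoising.

The uniform bound in (a) means that minimizing $\hat{\mathcal L}$ over any network class approaches the supervised optimum of that class. When $k\log^2N\ll N$, matrices with $O(k\log N)$ rows can satisfy the RIP and still fall under (b). Thus the RIP does not ensure that the supervised optimum can be reached at a polynomial rate.

Theorem 1 concerns fixed dimensions. The next result controls the dependence on $N$.

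**Theorem 2 (Oracle Inequality).** *Let $A$ be $\lambda$-paired, let $\mu\in\mathcal P_N$, and let $\mathcal G$ be a finite class of estimators chosen before the data. Let $\hat g$ minimize the synthetic-label loss over $\mathcal G$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$\frac{\mathrm{MSE}_\mu(\hat g)}N\le\min_{g\in\mathcal G}\frac{\mathrm{MSE}_\mu(g)}N+\frac{C(\tau L)^7}\lambda\sqrt{\frac{\log(2|\mathcal G|/\delta)}n},$$
*where $C$ is an absolute constant.*

Both $\mathcal G$ and $\mu$ may depend on $A$. For a network with finite-precision weights, $\log_2|\mathcal G|$ is at most the number of stored bits. No sparsity or contraction is required.

With one odd antenna, $\lambda^{-2}=N/2$, so at a fixed noise level $\tilde O(N\log|\mathcal G|/\varepsilon^2)$ observations give excess error $\varepsilon$ per coefficient. If a fixed fraction of the odd antennas is kept, the factor $N$ disappears. The bound then agrees with the usual supervised uniform bound up to logarithms.

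### B. Analysis of Algebraic Relations

The lower bounds come from the following obstruction.

**Definition 3 (Relation).** A relation of $A$ is a nonzero real homogeneous polynomial $F(s)=\sum_\alpha F_\alpha s^\alpha$, all of whose monomials are admissible, such that $F(s(A^Hw))=0$ for every $w\in\mathbb C^M$.

**Theorem 3 (Relations Obstruct Learning).** *Let $A$ have no zero column.*

*(a) If $A$ has a relation of degree at most $d$, then $\mathcal R_n(A,k)\ge c(\log\log n/\log n)^{4d}$ for all large $n$.*

*(b) If $A$ has a relation involving at most $k$ variables in total, then $\mathcal R_n(A,k)\ge c$ for all $n$.*

*Each bound already holds over two laws, depending on $n$ in case (a), whose MMSE estimators have the form (2).*

The scale $\sqrt{Nk}$ comes from a dimension count. Every monomial of degree $k$ is admissible. There are about $N^k/k!$ such monomials, whereas the forms of degree $k$ span about $(M^k/k!)^2$ dimensions.

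### C. Roadmap to Main Theorem

Part (a) of Theorem 1 rests on two further results. The first turns certificates into risk bounds.

**Theorem 4 (From Certificates to Regret).** *Let $A$ be $(k,\Gamma)$-resolving. Let $S\ge1$ satisfy $\|Ah\|^2\le S\sigma^2$ for every $h$ allowed by Assumption 1, and let $\Theta=\max\{1,\Gamma\sigma^2S\}$. For an integer $D\ge12S$, put*
$$\epsilon=2\sqrt k\left[\frac{(2N)^ke^{S/2}(120\Theta)^D}{\sqrt n}+\Big(\frac{6S}D\Big)^D\right].$$
*Then every $\mu\in\mathcal P_k$ satisfies*
$$\mathbb E\,\mathrm{Reg}_\mu(\hat m)\le16e^S\epsilon^2,\qquad\mathbb E\sup_g\big|\hat{\mathcal L}(g)-\mathrm{MSE}_\mu(g)+\mathbb E\|h\|^2\big|\le2N\epsilon.$$

The second constructs the certificates.

**Theorem 5 (Existence of Certificates).**

*(a) Partition $\{1,\dots,N\}$ into classes of size at most $q$. Suppose that the row space of $A$ contains the indicator of each class, and that the columns in any union of at most $k$ classes have least singular value at least $\kappa>0$. Then $A$ is $(k,\sqrt q/\kappa)$-resolving.*

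*(b) If $M\ge2\sqrt{Nk}+k+1$ or $M>N/2$, then almost every $A$ is $(k,\Gamma)$-resolving for some finite $\Gamma$.*

Part (a) is a direct construction. The main difficulty in (b) is that genericity treats one degree at a time and gives no control on how the certificates grow. Appendix B obtains the exponential bound from finitely many low-degree certificates, by induction on the number of large exponents. Appendix E assembles Theorem 1.

## V. Examples

Let $q$ divide $N$ and let $kq\le N$. Keep the DFT rows
$$\{0,q,2q,\dots,N-q\}\cup\{0,1,\dots,kq-1\}.$$
The first set spans the indicators of the residue classes modulo $N/q$. The second is a Vandermonde system in which any $kq$ columns are independent. Theorems 4 and 5(a) therefore give regret $n^{-1+o(1)}$ for this nested array, which has $M=N/q+k(q-1)$ antennas.

The table evaluates the results for $N=256$, the array size used in [1]. For $k\le3$, the middle column uses Theorem 3 and the count (10) below.

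| $k$ | No polynomial rate (no zero columns) | Regret $n^{-1+o(1)}$ |
|---|---|---|
| 1 | $M\le15$ | $M=31$, nested array, $q=16$ |
| 2 | $M\le18$ | $M=46$, nested array, $q=8$ |
| 3 | $M\le20$ | $M=53$, nested array, $q=8$ |
| 256 | $M\le128$ | $M=129$, almost every matrix |

In our model, the 128 pilots used in [1] are ample for three on-grid paths. They are exactly one short for channels without sparsity.

## VI. Conclusions

Under bounded gains and uniform phases, unlabeled observations from one pilot matrix determine the MMSE estimator at a polynomial rate once $M$ is of order $\sqrt{Nk}$. Without sparsity, the exact threshold is $\lfloor N/2\rfloor+1$, and for even $N$ paired arrays reach it with polynomial sample complexity for finite estimator classes.

The guarantees are statistical and do not address convergence of network training. The constants in Theorem 1 are not shown to be polynomial in the dimensions. The sharp constant in the $\sqrt{Nk}$ law and the extension to off-grid paths remain open.

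## Appendix A: Proof of Theorem 4

*Expansion.* Let $H_{a,b}(y;x,x')$ be the part of
$$\exp\big((y^Hx+x'^Hy-x'^Hx)/\sigma^2\big)$$
of degree $a$ in $x$ and degree $b$ in $\bar x'$. At $x'=x$, the exponential equals $\varphi(y-x)/\varphi(y)$. The $L^2(\varphi)$ inner product of the exponentials at $(x,x')$ and $(v,v')$ is $\exp((v^Hx+x'^Hv')/\sigma^2)$. Hence distinct bidegrees are orthogonal, and
$$\|H_{a,b}\|_\varphi=\frac{\|x\|^a\|x'\|^b}{\sigma^{a+b}\sqrt{a!\,b!}},\tag{7}$$
where $\|\cdot\|_\varphi$ is the $L^2(\varphi)$ norm.

Invariance under a common phase gives
$$\frac{p_\mu}\varphi=\sum_{d\ge0}\mathbb EH_{d,d}(\cdot\,;Ah,Ah),\qquad\frac{u_\mu}\varphi=\sum_{d\ge1}\mathbb E\big[h\,H_{d-1,d}(\cdot\,;Ah,Ah)\big].\tag{8}$$
For $|\alpha|=d$, let $P_\alpha$ and $U_\alpha$ be the coefficients of $h^\alpha\bar h'^\alpha$ in $H_{d,d}(\cdot\,;Ah,Ah')$ and $hH_{d-1,d}(\cdot\,;Ah,Ah')$, with $U_0=0$. Assumptions 1 and 2 turn (8) into (4).

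Apply Cauchy's formula in $h$ and $\bar h'$ on the unit torus supported on $\operatorname{supp}\alpha$. With (7), this gives
$$\|P_\alpha\|_\varphi\le S^d/d!,\qquad\|U_\alpha\|_\varphi\le\sqrt{kd}\,S^d/d!.\tag{9}$$
By (7), the same bounds hold for the whole $d$-th terms of (8).

*Moment errors.* Let $f$ be a form of degree $d\ge1$. Each linear factor of $f(y+z',\bar y-\bar z')$ is the sum of a term of modulus at most $\sigma\sqrt S$ and a $\mathcal{CN}(0,2\sigma^2)$ variable. Its $L^{4d}$ norm is therefore at most $\sigma(\sqrt S+2\sqrt d)$. Jensen's and Hölder's inequalities give
$$\big(\mathbb E|f^\natural(y)|^2\big)^{1/2}\le\|f\|_*\,\sigma^{2d}(2S+8d)^d.$$

Define
$$\Delta=\sqrt k\,\|(\hat p-p_\mu)/\varphi\|_\varphi+\|(\hat u-u_\mu)/\varphi\|_\varphi.$$
We have $(2S+8d)^d/d!\le4^de^{S/2+2d}\le30^de^{S/2}$. By (9), each index with $|\alpha|=d\le D$ thus contributes at most $2\sqrt{kd}\,e^{S/2}(30\Theta)^d/\sqrt n$ to $(\mathbb E\Delta^2)^{1/2}$. There are at most $N^k2^{D+k}$ such indices, and $\sqrt d\le2^D$. The omitted degrees contribute at most
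$$2\sqrt k\sum_{d>D}\sqrt d\,S^d/d!\le2\sqrt k\sum_{d>D}(6S/D)^d\le2\sqrt k\,(6S/D)^D.$$
Hence $\mathbb E\Delta^2\le\epsilon^2$.

*Risk bounds.* By (3) and Cauchy–Schwarz, the error of $\hat{\mathcal L}(g)$ is at most $2N\Delta$ for every $g$.

For the regret, we claim that pointwise
$$\|\hat m-m_\mu\|\le4\big(\|\hat u-u_\mu\|+\sqrt k\,|\hat p-p_\mu|\big)/p_\mu.$$
If $\hat p\ge p_\mu/2$, this follows from $\|\hat m-m_\mu\|\le\|\hat u-\hat p\,m_\mu\|/\hat p$. Otherwise $|\hat p-p_\mu|\ge p_\mu/2$, and we use $\|\hat m-m_\mu\|\le2\sqrt k$.

Since $\mathbb Eh=0$, Jensen's inequality gives $p_\mu\ge e^{-S}\varphi$. Squaring the claim and integrating against $p_\mu$ yields $\mathrm{Reg}_\mu(\hat m)\le16e^S\Delta^2$. ∎

## Appendix B: Proof of Theorem 5

### Part (a)

An admissible $\alpha$ meets at most $k$ classes. Let $J$ be their union. For $j\in J$, choose a linear functional $\ell_j$ of norm at most $1/\kappa$ with
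$$\ell_j(Ah)=h_j+(\text{terms in }h_{J^c}).$$
For each class $b$, there is a functional $\chi_b$ of norm at most $\sqrt q$ with $\chi_b(Ah)=\sum_{j\in b}h_j$. Let $d_b=\sum_{j\in b}\alpha_j$, and consider
$$f=\prod_{j\in J}\ell_j^{\alpha_j}\ \prod_b\overline{\chi_b}^{\,d_b}.$$

The conjugate factor involves only coordinates in $J$, so phase averaging removes every term containing a coordinate outside $J$. The only remaining holomorphic monomial is $h^\alpha$. Thus the phase average is $s^\alpha$ times a product of multinomial coefficients, which is at least one. Dividing by that product gives the certificate. Apart from the norm bound, this argument does not use $AA^H=I$.

### Part (b)

Being resolving for some $\Gamma$ depends only on the row space. We may therefore verify the generic conditions below for an i.i.d. Gaussian matrix, and then orthonormalize its rows. Constants may depend on $A$, but not on $d=|\alpha|$.

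**The case $M>N/2$.** At $w=e_1$, the real gradient of $|a_j^Hw|^2$ is $2\overline{A_{1j}}\,a_j$. These $N$ vectors are independent over $\mathbb R$ for some matrix: take independent vectors in $\mathbb R\times\mathbb C^{M-1}$ with first entry one, which is possible since $N\le2M-1$. They are therefore independent almost surely. By the submersion theorem and homogeneity, the image of the unit ball under $w\mapsto s(A^Hw)$ contains a cube.

The phase average of $|w^Hx|^{2d}$ is
$$\sum_{|\alpha|=d}(d!/\alpha!)^2\,s(h)^\alpha\,s(A^Hw)^\alpha.$$
Tensor Lagrange interpolation on $(d+1)^N$ equispaced points of the cube extracts the coefficient of $s(A^Hw)^\alpha$. Its weights have absolute sum at most $C^d$, because in each coordinate the denominators are $(c/d)^d\,i!\,(d-i)!$. This gives the certificates.

**The case $M\ge2\sqrt{Nk}+k+1$.** Put $q=\lceil\sqrt{N/k}\,\rceil$, so that $M\ge\lceil N/q\rceil+kq$ and $M\ge2k$. Almost surely, two properties hold.

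1. Any $2k$ columns are independent.
2. Let $|T|=t\le k$, and let $\beta$ be supported outside $T$ with at most $k-t$ nonzero entries. There is a form $f_{T,\beta}$ of degree $|\beta|$ such that $f_{T,\beta}(Ah,\overline{Ah})$ does not involve $h_T$, and its phase average is $s^\beta$ plus monomials in more than $k-t$ variables.

To see property 2, project orthogonally to the columns in $T$. The other columns then form a Gaussian matrix of size $(M-t)\times(N-t)$. In each degree, the property says that a linear map is onto, and the entries of this map are polynomials in the matrix and its conjugate. By part (a), the map is onto for a matrix containing $\lceil(N-t)/q\rceil$ class indicators and $(k-t)q$ Vandermonde rows. Such a matrix fits in $M-t$ rows. A maximal minor is thus a nonzero polynomial, and it is almost surely nonzero. There are only countably many degrees.

Let $\rho_t(\alpha)$ be $|\alpha|$ minus the sum of the $t$ largest entries of $\alpha$. Equivalently, it is the least degree of $\alpha$ outside a set of size $t$. Define $n_k=1$ and $n_{t-1}=k(N^k+1)n_t$.

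*Claim($t$).* Every admissible $\alpha$ with $\rho_t(\alpha)\ge n_t$ has a certificate of norm at most $C_t^{|\alpha|}$.

Claim($k$) is vacuous. Claim($0$) covers all but finitely many $\alpha$, and property 2 with $T=\emptyset$ covers the rest. It remains to deduce Claim($t-1$) from Claim($t$).

For $|T|=t$, write $\alpha=\gamma+\beta$, with $\gamma$ supported in $T$ and $\beta$ outside it. Let $\mathcal A_T$ be the set of admissible $\alpha$ with
$$|\beta|<n_t,\qquad\gamma_j+|\beta|\ge(N^k+1)n_t\quad\text{for all }j\in T.$$
If $\rho_{t-1}(\alpha)\ge n_{t-1}$, the $t$-th largest entry of $\alpha$ is at least $n_{t-1}/k$. If also $\rho_t(\alpha)<n_t$, then $\alpha\in\mathcal A_T$, where $T$ indexes the $t$ largest entries. So it suffices to treat $\mathcal A_T$.

Take $\alpha\in\mathcal A_T$, and note that $\gamma_j>N^kn_t$ for $j\in T$. For any set $T'$ of size $t$ and any $j\in T$, property 1 gives a functional with
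$$\ell_{j,T'}(Ah)=h_j+(\text{terms outside }T\cup T').$$
Build a product $\Psi$ of such functionals in two steps.

- For each $T'\ne T$, choose $j\in T\setminus T'$ and include $n_t$ copies of $\ell_{j,T'}$.
- Add copies of $\ell_{j,T}$ until exactly $\gamma_j$ factors have first index $j$, for each $j\in T$.

This is possible because there are at most $N^k$ sets $T'$. Put $f=|\Psi|^2f_{T,\beta}$. Only finitely many functionals and forms $f_{T,\beta}$ occur, so $\|f\|_*\le C^d$. The coefficients of the phase average of $f$ have absolute sum at most $(CN)^d$.

Let $s^{\alpha'}$ occur in that phase average, and write $\alpha'=\gamma'+\beta'$ relative to $T$. The holomorphic factors show that:

- $|\beta'|\ge|\beta|$;
- $\gamma'_j\ge\gamma_j-(|\beta'|-|\beta|)$ for $j\in T$;
- $\alpha'$ has degree at least $n_t$ outside every $T'\ne T$ of size $t$.

In the terms with $|\beta'|=|\beta|$, the factors $\Psi$ and $\bar\Psi$ contribute exactly $h^\gamma$ and $\bar h^\gamma$. By property 2, these terms sum to $s^\alpha$ plus inadmissible monomials.

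Every other admissible $\alpha'$ is of one of two kinds. If $|\beta'|\ge n_t$, then $\rho_t(\alpha')\ge n_t$ and Claim($t$) applies. Otherwise $\alpha'\in\mathcal A_T$ and $|\beta'|>|\beta|$.

By descending induction on $|\beta|$, we can subtract certificates for all these terms from $f$. There are at most $n_t$ rounds, and each multiplies the norm bound by at most $C^d$. Since $n_t$ does not depend on $d$, Claim($t-1$) follows. ∎

## Appendix C: Proof of Theorem 3

Choose a relation $F$ of least degree. In case (b), choose it among relations in a fixed set $J$ of at most $k$ variables. We may let $d\ge1$ denote its degree.

By minimality, some $\partial_jF$ is nonzero and is not a relation. Since $a_j\ne0$, there is a $w$ such that $\xi=A^Hw$ satisfies $\xi_j\,\partial_jF(s(\xi))\ne0$. Fix this $j$ and $w$.

Let $\mathcal B$ be the set of $k$-sparse vectors with $\|h\|\le\min\{1,\sigma/2\}$. We construct a phase-invariant signed measure $\nu$ on $\mathcal B$, of mass zero and total variation at most one, such that
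$$\int s^\alpha\,d\nu=\varepsilon\,(\alpha!)^2F_\alpha\qquad(|\alpha|=d)$$
for some $\varepsilon>0$. Phase averaging then gives
$$\int|\zeta^Hh|^{2d}\,d\nu=\varepsilon\,(d!)^2F(s(\zeta))\qquad\text{for all }\zeta\in\mathbb C^N.\tag{C1}$$
Complete the Jordan parts of $\nu$ to probability laws $\mu_\pm\in\mathcal P_k$ by adding the same mass at zero. Denote the associated functions by $p_\pm,u_\pm,m_\pm$.

*Construction in case (a).* The admissible monomials of degree $d$ are linearly independent on $\mathcal B$. Hence a finite signed combination $\nu_0$ of uniform measures on phase orbits has the moments $(\alpha!)^2F_\alpha$. Rescale $F$ so that $\nu_0$ has total variation at most one.

Let $D\ge d$ be the least integer with $D!\ge n$, so that $D=O(\log n/\log\log n)$. Markov's inequality states that $\max|P'|\le2D^2\max|P|$ on $[0,1]$ for polynomials of degree at most $D$. Iterating it bounds the coefficient of $t^d$ in $P$ by $(2D^2)^d\max|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\vartheta$ on $[0,1]$, of total variation at most one, with
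$$\int t^r\,d\vartheta=\varepsilon\,\mathbf 1_{\{r=d\}}\quad(0\le r\le D),\qquad\varepsilon=(2D^2)^{-d}.$$
Let $\nu$ be the $\vartheta$-mixture of the dilations of $\nu_0$ by $\sqrt t$.

In the expansion (8) of $(p_+-p_-)/\varphi$, every term of degree $r\le D$ with $r\ne d$ vanishes, because the moments of that degree vanish. By (C1), $\int|v^HAh|^{2d}d\nu=0$ for all $v\in\mathbb C^M$. So all moments of $Ah$ of bidegree $(d,d)$ vanish under $\nu$, and the $d$-th term vanishes too. By (7),
$$\|(p_+-p_-)/\varphi\|_\varphi\le\sum_{r>D}1/r!\le1/n.\tag{C2}$$

*Construction in case (b).* Let $\chi$ be a smooth phase-invariant probability density on $\mathbb C^J$, supported in $\mathcal B$. Give $\nu$ the density
$$\varepsilon\,F\big((\partial_{h_l}\partial_{\bar h_l})_{l\in J}\big)\chi,$$
where $\varepsilon$ is a small constant. Integration by parts gives mass zero and the required moments. The Fourier transform of $\nu$ is a multiple of $F(s(\zeta))\hat\chi(\zeta)$, which vanishes when $\zeta\in\operatorname{range}A^H$. Thus $p_+=p_-$.

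*Separation of the MMSE estimators.* Differentiate (C1) in $\bar\zeta_j$ at $\zeta=\xi$. This gives
$$d\int h_j(\xi^Hh)^{d-1}\overline{(\xi^Hh)}^{\,d}\,d\nu=\varepsilon(d!)^2\xi_j\,\partial_jF(s(\xi)).$$
Let $Q=f^\natural$ for $f=(w^Hx)^{d-1}\overline{(w^Hx)}^{\,d}$. By (5),
$$\Big|\int Q\,(u_+-u_-)_j\,dy\Big|=c\,\varepsilon.$$

Put $p_\wedge=\min\{p_+,p_-\}$ and $\mathcal D=\int\|m_+-m_-\|^2p_\wedge$. Since $\|m_\pm\|\le1$,
$$\|u_+-u_--(m_+-m_-)p_\wedge\|\le|p_+-p_-|.$$
The polynomial $Q$ has bounded second moments under $\varphi$ and $p_\pm$. Cauchy–Schwarz therefore gives
$$c\,\varepsilon\le C\sqrt{\mathcal D}+C\|(p_+-p_-)/\varphi\|_\varphi.$$
So $\mathcal D\ge c\varepsilon^2$, for large $n$ in case (a) and for all $n$ in case (b).

Every $g$ satisfies $\mathrm{Reg}_{\mu_+}(g)+\mathrm{Reg}_{\mu_-}(g)\ge\mathcal D/2$. By (C2), or by $p_+=p_-$, the laws of the two training sets are within total variation distance $1/2$. Every learner thus has expected regret at least $\mathcal D/8$ under one of $\mu_\pm$. This proves both bounds.

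*DEQ representation.* The derivative of $m_\pm$ in a direction $v$ is
$$\frac2{\sigma^2}\operatorname{Cov}\big(h,\operatorname{Re}v^HAh\mid y\big),$$
whose norm is at most $\|v\|/2$ because $\|h\|\le\sigma/2$. Symmetry gives $m_\pm(0)=0$. Hence $R(v)=m_\pm(Av)$ is a contraction with $R(0)=0$. Since $AA^H=I$, its equilibrium (2) is $m_\pm(y)$. ∎

## Appendix D: Proof of Theorem 2

All constants here are absolute.

*Bias.* Fix $g$ and $b$. Given $y^\perp$, put $G(t)=g_{[b]}(y^\perp+E_bt)$, so that $\|G\|\le\sqrt2$. The functions $e^{i\omega\cdot t}$, $\omega\in\Lambda$, are an orthonormal basis for the uniform measure on $[-V,V]^4$. Since $\Lambda_W=-\Lambda_W$, the partial Fourier sum of $G$ is
$$G_W(t)=\sum_{\omega\in\Lambda_W}\hat G(\omega)e^{i\omega\cdot t}=\mathbb E_{t'}\,G(t')\sum_{\omega\in\Lambda_W}\cos\big(\omega\cdot(t-t')\big).$$
Apply Lemma 1 with $\psi(r)=\cos(r-\omega\cdot t')$ and sum over $\omega$. This gives
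$$\mathbb E\operatorname{Re}\,g_{[b]}(\tilde y_b)^H\tilde h_b=\mathbb E\operatorname{Re}\,G_W(t)^Hh_{[b]}.\tag{D1}$$

Extend $G$ from the box to a function $G^\circ$ that is $2V$-periodic in the second and third real coordinates and $2V$-antiperiodic in the other two. We compare $G$ with $G^\circ$, and then $G^\circ$ with $G_W$.

Each real coordinate of $t$ has the form $\operatorname{Re}v^Hy$ with $\|v\|=\|A^Hv\|=1$. Given the moduli of $h$, its signal part is a sum of independent centered terms bounded by $|(A^Hv)_j|$. By Hoeffding's lemma, the coordinate is sub-Gaussian with variance proxy $1+\sigma^2$. Therefore
$$\Pr\{t\notin[-V,V]^4\}\le8e^{-L}\le8/n,$$
and replacing $G$ by $G^\circ$ changes $\mathbb E\operatorname{Re}G(t)^Hh_{[b]}$ by at most $32/n$.

Given $(h,y^\perp)$, the vector $t$ is Gaussian with variance $\sigma^2/2$ in each real coordinate. Gaussian smoothing multiplies the Fourier coefficients of $G^\circ$ by $e^{-\sigma^2\|\omega\|^2/4}$. Hence
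$$\big\|\mathbb E[G^\circ(t)-G_W(t)\mid h,y^\perp]\big\|\le\sqrt2\sum_{\omega\in\Lambda\setminus\Lambda_W}e^{-\sigma^2\|\omega\|^2/4}\le Ce^{-\sigma^2W^2/8}\Big(1+\frac V\sigma\Big)^4.$$
The right side is at most $Ce^{-8L}\tau^4L^2\le C/n$. Combining these estimates with (D1) and summing over $b$, we obtain
$$\big|\mathbb E\ell(g)-\mathrm{MSE}_\mu(g)+\mathbb E\|h\|^2\big|\le CN/n.\tag{D2}$$

*Fluctuation.* We have $|\operatorname{Im}(\bar\xi_+\xi_-)|=\lambda_b|\operatorname{Im}(\bar\omega_1\omega_2)|\ge\lambda(\pi/2V)^2$. Also $|\xi_+||\xi_-|\le\|\omega\|^2/2$, since $\lambda_b\le1$. Each of the two projections defining $T_\omega$ has norm $|\xi_+||\xi_-|/|\operatorname{Im}(\bar\xi_+\xi_-)|$. Thus $\|T_\omega\|\le2(VW)^2/\lambda$ on $\Lambda_W$.

Since $1\le VW\le12\tau L$, we have $|\Lambda_W|\le C(\tau L)^4$, and so
$$\|\tilde h_b\|\le C\lambda^{-1}(\tau L)^6\big(|y_b|+\sigma\sqrt L\big).$$
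By the triangle inequality for the sub-Gaussian norm, $\ell(g)/N$ has sub-Gaussian norm at most $C(\tau L)^7/\lambda$.

The losses of different observations are independent. The sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta$, all their sample means over $g\in\mathcal G$ are within
$$C\,\frac{(\tau L)^7}\lambda\sqrt{\frac{\log(2|\mathcal G|/\delta)}n}$$
of their expectations. Together with (D2), comparing $\hat g$ with the best member of $\mathcal G$ proves the theorem. ∎

## Appendix E: Proof of Theorem 1

For (a), apply Theorems 5(b) and 4 with $S=\max\{1,k/\sigma^2\}$. Take the least integer $D\ge12S$ with $D^D\ge\sqrt n$. Then $D=O(\log n/\log\log n)$, so $\epsilon\le n^{-1/2+o(1)}$.

For (c), choose $2M\le k$ coordinates. The homogeneous polynomials of degree $d$ in these variables span $\binom{2M+d-1}d$ dimensions, which grows like $d^{2M-1}$. Substituting $s(A^Hw)$ maps them into the real-valued forms of degree $d$ in $w$. That space has dimension $\binom{M+d-1}d^2$, which grows like $d^{2M-2}$. For large $d$ the map has a nonzero kernel, and Theorem 3(b) applies.

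For (b), we may assume $k<2M$ by (c). The same count, now in all $N$ variables, gives a relation of degree $k$ whenever
$$\binom{N+k-1}k>\binom{M+k-1}k^2.\tag{10}$$
The left side is at least $N^k/k!$, and the right side is at most $(M+k-1)^{2k}/(k!)^2$. Since $k!\ge(k/e)^k$, it suffices that $M+k-1<\sqrt{Nk/e}$. This holds because
$$M+k-1<3M\le\tfrac35\sqrt{Nk}<\sqrt{Nk/e}.$$
Theorem 3(a) completes the proof, and Theorem 3 also gives the statement about DEQs. ∎
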